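# Greedy Sequence Labelling at Any Markov Order: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a high Markov order can replace exact inference. We consider hidden Markov models with $m$ labels that change at a small rate $\varepsilon$, on which first order exact inference has error $\Theta(\varepsilon)$. We give a formula for the error of the best greedy labeller of unlimited order. It holds up to constant factors in general, and with the exact constant when likelihood ratios are unbounded. This error is $\Theta(\sqrt\varepsilon)$ for bounded likelihood ratios and $\varepsilon^{1/2+o(1)}$ for Gaussian tokens. Order $(1+o(1))\log_m\ln(1/\varepsilon)$ attains it, and this threshold is sharp in the bounded case. The optimal labellers use their own mistakes as memory. With two labels, they can be built from the additive scores of sequence labelling SVMs. Token-level training does not find them, whether it uses true or predicted labels.

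## 1 Introduction

A sequence labeller maps *tokens* $(x^1\dots x^T)$ to *labels* $(y^1\dots y^T)$. *Exact inference* searches all label sequences with the Viterbi algorithm. *Greedy inference* of order $k$ commits to one label at a time, from the current token and its last $k$ predictions. Bordes, Usunier and Bottou [1] train SVMs for both schemes. They observe that greedy inference can afford a large $k$, and that in their experiments this makes up for the missing search.

We ask how much a large order can compensate when the data are themselves first order. A long history of true labels is then useless. A long history of predictions can still help, because it is the only trace of the earlier tokens. However, a labeller that always predicts the most likely label records almost nothing. To remember a suspicious token, it must output a label that is probably wrong.

*Filtering* has no such constraint. When labels change at rate $\varepsilon$, the best predictor that sees all past tokens has error of order $\varepsilon\ln(1/\varepsilon)$ [2]. *Finite memory* procedures [3,4] have few states, but may use them at no cost.

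*Social learning* has the same information structure as greedy inference: each agent sees one signal and earlier decisions. For a fixed hidden state, myopic agents may herd on a wrong decision [5]. Designed rules can learn from the last two decisions [6], and occasional revelation of signals gives error of order $1/t$ at time $t$, with a known optimal constant [7]. For a changing state, herds are temporary [8,9], and a planner directing a continuum of agents in each period can make the loss vanish with $\varepsilon$ [10]. To our knowledge, the optimal error with a changing state and one decision per period was not known. Summing the rate of [7] over $1/\varepsilon$ steps would suggest $\varepsilon\ln(1/\varepsilon)$.

In this paper we show that the optimal error is polynomially larger, and we compute it for any number of labels. We also find the order needed to reach it, show that the scores of [1] reach it for two labels, and prove that the two ways of training discussed in [1] do not.

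Several ingredients come from elsewhere. Balancing exploration against detection delay is familiar from switching bandits [11]. Autoregressive predictors are known to compute by writing in their output [12,13], although they are not charged for what they write. The mismatch between true and predicted histories is central to imitation learning [14].

## 2 Representation and Inference

Labels lie in $\mathcal Y=\{0,\dots,m-1\}$, with $m\ge2$. They form a stationary Markov chain with transition matrix $\Pi$, where $\Pi_{ij}=\varepsilon Q_{ij}$ for $i\ne j$ and the $Q_{ij}>0$ are fixed. We write $Q_i=\sum_{j\ne i}Q_{ij}$. The stationary law $\pi$ does not depend on $\varepsilon$. Subsequences are written $\mathbf y^{\{s..t\}}$.

Given the labels, the tokens are independent vectors and $x^t$ has law $P_{y^t}$. The laws $P_i$ are distinct, non-atomic and mutually absolutely continuous. Their ratios $L_{ij}=dP_j/dP_i$ satisfy $\int L_{ij}^{1+\gamma}dP_i<\infty$ for some $\gamma>0$. The model is *bounded* if every $L_{ij}$ is essentially bounded, and *unbounded* if no $L_{ij}$ with $i\ne j$ is. A *Gaussian* model has normal laws with identity covariance, and is unbounded.

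Throughout, $\varepsilon\to0$, and the positive constants $c,C$ do not depend on $\varepsilon$, the order or the labeller. The *error* of predictions $\hat y^t$ is
$$R=\liminf_{T\to\infty}R_T,\qquad R_T=\frac1T\sum_{t=1}^T\Pr(\hat y^t\ne y^t).$$

We write $P_i(a)=\int a\,dP_i$ and use three facts.

- **(F1)** If $0\le a\le1$, then $P_j(a)\le CP_i(a)^\beta$ with $\beta=\gamma/(1+\gamma)$, by Hölder's inequality. Bounded models allow $\beta=1$ and Gaussian models allow any $\beta<1$.
- **(F2)** If $0\le a\le1$, some set $A$ has $P_i(A)=P_i(a)$ for all $i$. This form of Lyapunov's theorem holds for any finite family of finite non-atomic measures [15].
- **(F3)** In an unbounded model, for all $i$ and $K$, some bounded $b\ge0$ has $P_i(b)=1$ and $P_j(b)\ge K$ for all $j\ne i$. Indeed, one can average the normalized indicators of the sets $\{L_{ij}\ge mK\}$.

### 2.1 Exact Inference

The kernels of [1] generate *additive scores*
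$$g(x^t,y^t)+\sum_{s=1}^k h_s(y^{t-s},y^t),\tag{1}$$
where $g$ is linear in the token features. We allow any token features. Exact inference maximizes the sum of these scores over $t$. With $k=1$, log-densities for $g$ and $h_1=\ln\Pi$, it returns the most probable label sequence, the first label being scored by $\ln\pi$.

**Proposition 1.** *This first order labeller has error $\Theta(\varepsilon)$.*

*Proof.* We use the classical bound on error events [16]. Consider a maximal interval of $n$ errors, flanked by correct labels $i$ and $j$. Let $z$ and $z'$ be the true and predicted labels on it. Then $z'$ scores at least as well as $z$. For given $i,j,z,z'$, this has probability at most
$$\pi_i\sqrt{\Pi(izj)\,\Pi(iz'j)}\;\chi^n .$$
Here $\Pi(\cdot)$ is the product of the transition probabilities along a path, and $\chi=\max_{i\ne j}\int\sqrt{L_{ij}}\,dP_i<1$.

Now sum over $i,j,z,z'$. At each end of the interval, one of the two paths changes label, which gives a factor $C\sqrt\varepsilon$. Each inner transition gives at most $(1+C\sqrt\varepsilon)^2$. The sum is thus at most $C\varepsilon e^{-cn}$. Intervals touching an end of the sequence obey the same bound without $\varepsilon$. Hence $R_T\le C\varepsilon+C/T$.

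Conversely, $(y^{t-1},y^{t+1})=(0,1)$ has probability $\Theta(\varepsilon)$. Even given this event and all the tokens, $y^t$ is guessed wrongly with probability at least $c$. ∎

### 2.2 Greedy Inference

A greedy labeller of order $k$ is a recursion
$$\hat y^t=f\big(x^t,\hat{\mathbf y}^{\{t-k..t-1\}}\big).$$
Its second argument is the *window*, initially padded with a special symbol. Every measurable $f$ arises from some feature function in the framework of [1]. Let $G_k$ be the infimum of the error at order $k$. Let $G_\infty$ be the infimum over all rules $f_t(x^t,\hat{\mathbf y}^{\{1..t-1\}})$, which may also depend on time. Define
$$\Gamma_i=\inf_A\Big\{P_i(A)+\sum_{j\ne i}\frac{\varepsilon Q_{ij}}{P_j(A)}\Big\},\qquad \Gamma=\sum_i\pi_i\Gamma_i.\tag{2}$$
One may think of $A$ as the tokens that make the labeller depart from label $i$. The first term counts false alarms, and the second counts the wait for an alarm after a change.

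**Theorem 1.** *There is an order $k(\varepsilon)=(1+o(1))\log_m\ln(1/\varepsilon)$ such that*
$$c\,\Gamma\le G_\infty\le G_{k(\varepsilon)}\le C\,\Gamma .$$
*In an unbounded model, both $G_\infty$ and $G_{k(\varepsilon)}$ equal $(1+o(1))\Gamma$.*

The lower bound is proved in section 3.1 and the upper bound in section 4.3.

### 2.3 Comparison

By (F2), functions $0\le a\le1$ may replace sets in (2). The choice $a=\sqrt\varepsilon$ and (F1) give
$$c\,\varepsilon^{1/(1+\beta)}\le\Gamma_i\le C\sqrt\varepsilon.\tag{3}$$
Greedy inference is therefore polynomially worse than exact inference in every model we consider.

**Corollary 1.** *Bounded models have $G_\infty=\Theta(\sqrt\varepsilon)$ and Gaussian models have $G_\infty=\varepsilon^{1/2+o(1)}$. For two Gaussian laws whose means are at distance $\delta$, with $Q_{01}=Q_{10}=1$,*
$$G_\infty\sim2\sqrt\varepsilon\,\exp\Big(-\frac\delta2\sqrt{\ln(1/\varepsilon)}\Big).$$

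*Proof.* The first claims follow from (3). For the last, let $\bar\Phi$ be the normal tail. The Neyman–Pearson lemma gives $\Gamma=\min_z\{\bar\Phi(z)+\varepsilon/\bar\Phi(z-\delta)\}$. The ratio $\ell(z)=\bar\Phi(z-\delta)/\bar\Phi(z)$ is asymptotic to $e^{\delta z-\delta^2/2}$. The two terms are thus equal at $z_*=\sqrt{\ln(1/\varepsilon)}+\delta/2+o(1)$, where their sum is $2\sqrt{\varepsilon/\ell(z_*)}$. At a minimizer $z$, neither term exceeds this sum, which forces $z=z_*+o(1)$. The minimum is at least $2\sqrt{\varepsilon/\ell(z)}$, and $\ell(z)\sim\ell(z_*)\sim e^{\delta\sqrt{\ln(1/\varepsilon)}}$. ∎

## 3 Lower Bounds

This section treats labellers of unlimited order, then labellers of small order, and finally labellers that also see neighbouring tokens.

### 3.1 Unlimited Order

Fix a labeller and $0<\eta<1/10$. Let $U=\lfloor1/(\varepsilon\ln(1/\varepsilon))\rfloor$, so that a label persists for $U$ steps with probability $1-o(1)$. Take $\varepsilon$ small and then $T$ large. We count separately the errors at times $t$ where $\mathbf y^{\{t-U..t\}}$ is constant, and those at times where it is not.

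**False Alarms.** Fix a label $i$. Let $A^t=\{x:f_t(x,\hat{\mathbf y}^{\{1..t-1\}})\ne i\}$, a random set determined by the past, and let
$$a(x)=\frac1T\sum_{t=U+1}^T\Pr\big(x\in A^t\mid \mathbf y^{\{t-U..t\}}\equiv i\big).$$
The errors with $\mathbf y^{\{t-U..t\}}\equiv i$ contribute $(1-o(1))\pi_iP_i(a)$ to $R_T$. If $P_i(a)>\Gamma_i$, this is all we need from label $i$. Assume now that $P_i(a)\le\Gamma_i$.

Draw $t$ uniformly from $\{U+1,\dots,T-U\}$, and let $\mathbb P,\mathbb E$ refer to the law conditioned on $\mathbf y^{\{t-U..t+U\}}\equiv i$. For $1\le s\le U$, this event has probability $1-o(1)$ given $\mathbf y^{\{t+s-U..t+s\}}\equiv i$. Therefore
$$\mathbb P(x\in A^{t+s})\le(1+\eta)\,a(x).\tag{4}$$

**Missed Changes.** Fix $j\ne i$. By (F1), there is $c_\eta>0$ such that $P_j(A)>\eta$ implies $P_i(A)\ge c_\eta$, for every pair of labels. Put
$$K=2(1+1/c_\eta)/\eta^3,\qquad q=P_j(a)+K\Gamma_i,\qquad n=\lfloor1/(\eta q)\rfloor .$$
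By (F1) and (3), $q\to0$ and $n\le U$. Let $\mathcal G$ be the event that $\hat y^{t+s}=i$ and $P_j(A^{t+s})\le\eta$ for all $1\le s\le n$. By (4) and Markov's inequality,
$$\mathbb P(\mathcal G^c)\le2n\Gamma_i(1+1/c_\eta)\le\eta^2 .$$

Suppose instead that $\mathbf y^{\{t-U..t\}}\equiv i$ and $\mathbf y^{\{t+1..t+U\}}\equiv j$. The predictions up to time $t$ have the same law as under $\mathbb P$. They determine the sets $\tilde A^s$ that the labeller would use at times $t+s$ if it kept predicting $i$. On $\mathcal G$ we have $\tilde A^s=A^{t+s}$ for $s\le n$. For $u\le n$, the probability that the first $u$ predictions after the change all equal $i$ is thus
$$\mathbb E\prod_{s=1}^u\big(1-P_j(\tilde A^s)\big)\ \ge\ \mathbb E\exp\Big(-\sum_{s=1}^u\frac{P_j(A^{t+s})}{1-\eta}\Big)-\eta^2\ \ge\ \exp\Big(-\frac{1+\eta}{1-\eta}\,uq\Big)-\eta^2 .$$
The first step uses $1-p\ge e^{-p/(1-\eta)}$ for $0\le p\le\eta$. The second uses Jensen's inequality and (4).

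Summing over $u\le n$ gives at least $(1-5\eta)/q$ expected errors. Such changes have frequency $(1-o(1))\pi_i\varepsilon Q_{ij}$. Each of these errors is charged to the most recent change, so none is counted twice. Label $i$ therefore contributes at least $(1-6\eta)\pi_iJ$ to $R_T$, where
$$J=P_i(a)+\sum_{j\ne i}\frac{\varepsilon Q_{ij}}{P_j(a)+K\Gamma_i}.$$

**Comparison with $\Gamma_i$.** Using the function $(a+\Gamma_i)/2$ in (2) gives $\Gamma_i\le\Gamma_i/2+2KJ$. With $\eta$ fixed, this proves $G_\infty\ge c\Gamma$.

In an unbounded model, (F3) provides a bounded $b\ge0$ with $P_i(b)=\eta$ and $P_j(b)\ge K$ for $j\ne i$. Using $(a+\Gamma_ib)/(1+\Gamma_i\|b\|_\infty)$ in (2) gives $\Gamma_i\le\eta\Gamma_i+(1+o(1))J$. Since $\eta$ is arbitrary, $G_\infty\ge(1-o(1))\Gamma$. ∎

### 3.2 Small Order

Let $\Lambda(x)=\max_{i,j}L_{ij}(x)$, and let $L_\varepsilon$ be the least $L$ such that $P_i(\Lambda>L)\le\varepsilon^3$ for all $i$. A token is *typical* if $\Lambda(x)\le L_\varepsilon$. Bounded models have $L_\varepsilon=O(1)$, and Gaussian models have $L_\varepsilon=\exp(O(\sqrt{\ln(1/\varepsilon)}))$.

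**Proposition 2.** *For all $k\ge1$, we have $G_k\ge c\,(2L_\varepsilon)^{-2m^{k+1}}-\varepsilon^2$.*

*Proof.* We adapt the finite memory arguments of [3,4]. The Markov chain tree theorem [4] concerns a finite irreducible chain. It states that the stationary probability of a state is proportional to the sum, over spanning trees directed towards that state, of the product of the transition probabilities on the edges.

After time $k$, the current label and the last $k$ predictions form a Markov chain on $S=m^{k+1}$ states. Its long-run average law $\mu$ is stationary and determines $R$. We modify this chain three times.

1. At each step, with probability $\varepsilon$, redraw the state from $\mu$. Then $\mu$ is the unique stationary law, and the chain is irreducible on the states it can reach.
2. Condition every token on being typical. Coupling from the last redraw shows that the stationary law moves by at most $\varepsilon^2$ in total variation.
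3. Draw every token from the conditioned law $P_0$, whatever the label. Each transition probability changes by a factor of at most $2L_\varepsilon$ in either direction. By the tree theorem, each stationary probability changes by a factor of at most $(2L_\varepsilon)^{2S}$.

In the final chain, condition on the last redrawn state and on the number $n$ of steps since. The current label is then independent of the predictions, and its law is a row of $\Pi^n$. With probability at least $c$ we have $n\ge1/\varepsilon$, in which case all entries of $\Pi^n$ are at least $c$. The final chain thus has error bounded away from zero. ∎

**Interpretation.** In a bounded model, order $(1-\eta)\log_m\ln(1/\varepsilon)$ leaves the error at $\varepsilon^{o(1)}$, while order $(1+\eta)\log_m\ln(1/\varepsilon)$ brings it to $\Theta(\sqrt\varepsilon)$. Larger orders gain at most a constant factor. In a Gaussian model, any positive power of $\varepsilon$ requires order at least $(\frac12-o(1))\log_m\ln(1/\varepsilon)$.

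### 3.3 Neighbouring Tokens

Practical features often include tokens on both sides of the current position. This does not change the exponent.

**Proposition 3.** *Fix $w$. Every rule $\hat y^t=f_t(\mathbf x^{\{t-w..t+w\}},\hat{\mathbf y}^{\{1..t-1\}})$ has error at least $c_w\sqrt\varepsilon$ in a bounded model, and at least $\varepsilon^{1/2+o(1)}$ in a Gaussian model.*

*Proof.* Take $\beta=1$ in the bounded case and any $\beta<1$ in the Gaussian case. Constants may depend on $w$ and $\beta$, and (F1) extends to blocks of $2w+1$ tokens. Take $T$ large and put $r=\max(R_T,\varepsilon)$. We may assume $r\le\sqrt\varepsilon$. Let $n=\lfloor c_0r^{-\beta}\rfloor\le1/\varepsilon$, with $c_0$ small.

Condition on the data up to time $t$, with $\mathbf y^{\{t-w..t\}}\equiv0$. Let $\mathbb P_j$ be the law under which the next $n+w$ labels equal $j$. For $t-w<s\le t+n$, let $B_s$ be the event that $f_s$ is nonzero when the predictions at times $t-w+1,\dots,s-1$ are replaced by $0$. The union $B$ of these events says that some actual prediction in this range is nonzero. Put $z=\mathbb P_0(B)$.

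The events $B_s$ within a residue class modulo $2w+1$ are independent. If $z\le1/2$, it follows that $\sum_s\mathbb P_0(B_s)\le-(2w+1)\ln(1-z)\le Cz$. Hence
$$\mathbb P_1(B)\le C\sum_s\mathbb P_0(B_s)^\beta\le Cn^{1-\beta}z^\beta ,$$
and the resulting bound is trivial if $z>1/2$.

Now average over $t$ and over the past. The event $\mathbf y^{\{t-w..t+n+w\}}\equiv0$ has probability at least $c$, and together with $B$ it implies an error. So the average of $z$ is at most $Cnr$. By concavity, the average of $\mathbb P_1(B)$ is at most $Cnr^\beta\le1/2$. The changes described by $\mathbb P_1$ have frequency at least $c\varepsilon$, and each causes $n$ errors when $B$ fails. Thus $R_T\ge c\varepsilon r^{-\beta}$, which gives $R_T\ge c\varepsilon^{1/(1+\beta)}$. ∎

## 4 Optimal Greedy Labellers

This section gives two constructions that match section 3.1. We first describe their common structure.

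### 4.1 Building Blocks

Choose sets $A_i$ that attain $\Gamma_i$ within a factor $1+o(1)$. A labeller is *at rest at $i$* when its whole window equals $i$. Padding is read as label $0$. At rest at $i$, our labellers predict $i$ unless the token falls in $A_i$. In that case they predict another label. This starts an *excursion*, which lasts until the next rest.

**Lemma 1.** *Let $\nu\ge1$ and $\sigma>0$ be constants. Suppose that, for each $j$, the following hold when the tokens are independent with law $P_j$.*

1. *From any reachable window, the expected time to a rest is at most $H=\ln^{O(1)}(1/\varepsilon)$.*
2. *An excursion from $j$ contains at most $\nu+o(1)$ expected errors, and ends away from $j$ with probability $O(\varepsilon)$.*
3. *An excursion from $i\ne j$ ends at $j$ with probability at least $\sigma-o(1)$, and outside $\{i,j\}$ with probability $o(1)$.*

*Then $R\le(\max\{\nu,1/\sigma\}+o(1))\,\Gamma$.*

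*Proof.* Let $D_{ij}$ be the expected time from rest at $i$ to rest at $j$ under $P_j$, and let $D=\max D_{ij}$. These are finite by conditions 1 and 3. Conditioning on the first excursion gives
$$D_{ij}\le1/P_j(A_i)+H+(1-\sigma)D_{ij}+o(1)D .$$
We have $1/P_j(A_i)=O(\Gamma/\varepsilon)$ by (2), and $H=o(\Gamma/\varepsilon)$ by (3). Therefore $D=O(\Gamma/\varepsilon)$ and
$$D_{ij}\le\frac1{\sigma P_j(A_i)}+o(\Gamma/\varepsilon).$$

Consider a maximal run of the true label $j$. For upper bounds, we may continue its tokens indefinitely. The labeller first reaches rest at $j$ within expected time $H+D$, and within $D_{ij}$ if it starts at rest at $i$. The run contains on average at most $P_j(A_j)/(\varepsilon Q_j)$ excursions from $j$. Since $\varepsilon D=o(1)$, each costs at most $\nu+o(1)$ errors and $O(H)$ steps in expectation before the labeller rests at $j$ again.

The expected number of steps of the run spent away from rest at $j$ is thus $O(H\Gamma/\varepsilon)=o(1/\varepsilon)$. After each step, the run ends with probability $\varepsilon Q_j$, independently of the past. It therefore ends at rest at $j$ with probability $1-o(1)$, whatever its initial window.

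Changes from $i$ to $j$ have frequency $\pi_i\varepsilon Q_{ij}$, and runs of $j$ have frequency $\pi_j\varepsilon Q_j$. Hence
$$R\le\sum_{i\ne j}\frac{\pi_i\varepsilon Q_{ij}}{\sigma P_j(A_i)}+\nu\sum_j\pi_jP_j(A_j)+o(\Gamma).\qquad∎$$

### 4.2 Additive Scores

With two labels, it suffices to compare one token feature with the average of the window:
$$\hat y^t=1\iff\varphi(x^t)<u^t,\qquad u^t=\frac1k\sum_{s=1}^k\hat y^{t-s}.\tag{5}$$
This is greedy inference with scores (1) and equal weights on all lags. We tune $\varphi$ so that dissenting predictions multiply when they are right and die out when they are wrong. The planner of [10] uses a similar contagion in a continuum population.

**Theorem 2.** *Let $m=2$. There are a feature $\varphi$ and an order $k=O(\ln(1/\varepsilon))$ for which rule (5) has error $O(\Gamma)$. In an unbounded model its error is $(1+o(1))\Gamma$.*

*Proof.* Rank the tokens by decreasing $L_{01}$, using non-atomicity to break ties. This gives a statistic $r(x)$ that is uniform on $(0,1)$ under $P_0$. The curve $\rho(r)=P_1(r(x)<r)$ is continuous, concave and strictly increasing, with $\rho(r)>r$ on $(0,1)$. Define
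$$\lambda(r)=\ln\frac{\rho(r)(1-r)}{r(1-\rho(r))},\qquad v(r)=\frac1{\lambda(r)}\ln\frac{1-r}{1-\rho(r)} .$$
The limits of $\lambda$ at $0$ and $1$ are $\ln\operatorname{ess\,sup}L_{01}$ and $\ln\operatorname{ess\,sup}L_{10}$. Both are positive, so $\lambda_0=\inf\lambda>0$. The number $v(r)$ is the average of the logistic function over $[\operatorname{logit}r,\operatorname{logit}\rho(r)]$. Thus $r<v(r)<\rho(r)$, and $v$ is an increasing bijection of $(0,1)$.

Take $k=1+\lceil(2/\lambda_0)\ln(1/\varepsilon)\rceil$. By the Neyman–Pearson lemma, we may choose $A_0$ and $A_1$ to be a lower and an upper tail of $r(x)$. Set $\varphi=-1$ on $A_0$, $\varphi=2$ on $A_1$, and $\varphi(x)=v(r(x))$ elsewhere. The rule then behaves at rest as section 4.1 requires.

By (F1) and (3), both tails have probability $o(1/k)$ under both laws. Away from rest, the rule therefore coincides with the test $v(r(x))<u$. When $u=v(r)$, it predicts $1$ with probability $r$ under $P_0$, and $\rho(r)$ under $P_1$. The likelihood ratio of the prediction $\hat y$ is exactly $e^{\lambda(r)(\hat y-u)}$. By Jensen's inequality,
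$$E_0\,e^{\theta(\hat y-u)}\le1,\qquad E_1\,e^{-\theta(\hat y-u)}\le1\qquad\text{for }0\le\theta\le\lambda(r).\tag{6}$$

Consider the potential $W^t=\sum_{s=1}^k\frac{k+1-s}{k}\,\hat y^{t-s}$. It satisfies
$$W^{t+1}-W^t=\hat y^t-u^t,\qquad W^t\ge k(u^t)^2/2 ,$$
and the two rests are its extreme values $0$ and $(k+1)/2$. Away from rest, $1/k\le|\hat y-u|\le1$. Since $e^z\ge1+z+cz^2$ for $|z|\le\lambda_0$, (6) shows that $W$ drifts towards the correct rest at speed at least $c/k^2$. Condition 1 of Lemma 1 follows, with $H=O(k^3)$.

The construction is symmetric in the two labels, so we only examine excursions from $0$. They start at $W=1$. Fix $0<\theta<\lambda(0+)$. While $W<\sqrt k$, we have $u=o(1)$, so (6) holds with this $\theta$.

Under $P_1$, optional stopping shows that $W$ hits $0$ before reaching $\sqrt k$ with probability at most $e^{-\theta}$. After reaching $\sqrt k$, the excursion ends at $0$ with probability at most $e^{-\lambda_0\sqrt k}$. Condition 3 holds with $\sigma=1-e^{-\theta}$.

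Under $P_0$, the excursion ends at $1$ with probability at most $e^{-\lambda_0(k-1)/2}\le\varepsilon$. It reaches $\sqrt k$ with probability at most $e^{-\lambda_0(\sqrt k-1)}=o(1/H)$, so the errors after that time contribute $o(1)$. Before that time, (6) gives
$$r\le\frac{e^{\theta u}-1}{e^\theta-1}=(\zeta+o(1))u,\qquad\zeta=\frac\theta{e^\theta-1}<1 .$$
Optional stopping of $W$ gives $E_0\sum(u-r)\le1$ over those steps. Their expected number of errors, $E_0\sum r$, is thus at most $\zeta/(1-\zeta)+o(1)$. Adding the first error, condition 2 holds with $\nu=1/(1-\zeta)$.

Lemma 1 now gives $R=O(\Gamma)$. In an unbounded model $\theta$ can be arbitrarily large, so $\nu$ and $\sigma$ are arbitrarily close to $1$. Section 3.1 gives the matching lower bound. ∎

### 4.3 The Smallest Order

We now prove the upper bound of Theorem 1, for any $m$. The labeller stores a counter in its window. This causes many errors, so a cheap screening step comes first.

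Put $\kappa=\log_m\ln(1/\varepsilon)$, $N=\lceil\ln^2\kappa\rceil$ and $M=\lceil C_0\ln(1/\varepsilon)\rceil$, with $C_0$ large. For $i\ne j$, choose a set $S_{ij}$ with $P_i(S_{ij})<1/2<P_j(S_{ij})$. To obtain it, take a set $E$ with $P_i(E)<P_j(E)$ and apply (F2) to $\frac12+\frac12\mathbf 1_E-\frac14(P_i(E)+P_j(E))$. Using (F2) again, split $A_i$ into $m-1$ parts $A_{ij}$, $j\ne i$, that have equal mass under each law.

**Screening.** At rest at $i$, a token in $A_{ij}$ produces the prediction $j$. For up to $N$ further steps, the labeller predicts $j$ if the token lies in a set $B$, and $i$ otherwise. After $s$ such steps, let
$$V_s=1+\#\{\text{tokens in }B\text{ during these steps}\}-\theta s .$$
As soon as $V_s\le0$, the screening fails and the labeller repeats $i$ until it is at rest. We use one of two choices of $(B,\theta)$.

- In general, take $B=S_{ij}$ and $\theta=1/2$. Under $P_j$ the walk has positive drift, so the screening succeeds with probability at least $c$.
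- In an unbounded model, fix $0<\eta\le1/2$. By (F2) and (F3), we can choose $B$ and $\theta>0$ with $P_i(B)=\eta\theta$ and $P_l(B)\ge\theta/\eta$ for every $l\ne i$. Under each such $P_l$, the process $e^{-V_s/(2\eta)}$ is a supermartingale, because its one-step factor has mean at most $\exp(\theta/(2\eta)-P_l(B)/2)\le1$. The screening thus fails with probability at most $e^{-1/(2\eta)}$.

Under $P_i$, write $p=P_i(B)<\theta$. By Hoeffding's inequality, the screening succeeds with probability at most $e^{-cN}$, where $c$ may depend on $\eta$. The stopped walk is at least $-1$. Wald's identity therefore bounds the expected duration by $2/(\theta-p)$, and the expected number of further errors by $2p/(\theta-p)$.

**Tournament.** After a successful screening, $i$ is declared champion and every other label challenges the current champion once. In a match between champion $i'$ and challenger $j'$, a counter starts at $N$. Each move reads a fresh token and adds $1$ if it lies in $S_{i'j'}$, and $-1$ otherwise. The champion wins at $0$ and the challenger wins at $M$. At the end, the labeller repeats the final champion until it is at rest.

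We use the gambler's ruin estimates. A correct champion loses with probability at most $e^{-c(M-N)}\le\varepsilon$, in a match of $O(N)$ expected moves. A correct challenger loses with probability at most $e^{-cN}$. From any counter value and under any of the laws, a match takes $O(M^2)$ expected moves.

**Encoding.** Write the counter with $d=\lceil\sqrt\kappa\rceil$ digits. Since $\log_m(M+1)=\kappa+O(1)$, each digit is a word of $(1+o(1))\sqrt\kappa$ labels. During the tournament, the output consists of *frames* of a common length $F$. A *sweep* of $d$ frames writes one counter value, least significant digit first. The content of a frame has three parts:

- one digit;
- a header of $O(\ln\kappa)$ labels, holding $i,i',j'$, the index of the digit, the carry, a flag for the first sweep of a match, and two flags telling whether the digits so far agree with those of $0$ and of $M$;
- one label, $1$ or $0$, telling whether the token at that position lies in $S_{i'j'}$.

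The last of these token records in a sweep determines the next move. Each digit and header is then a function of the previous $d$ frames, or of all earlier frames if there are fewer. The first frame depends only on $i$.

To make frames recognizable, let $\Delta=(01)^N$. A frame is the word $0\Delta1$ followed by its content, cut into blocks of at most $N$ labels, each followed by $00$. Apart from these copies of $\Delta$, alternating subwords of the output have length at most $N+3$, including during screening. So $\Delta$ occurs nowhere else. We have $F=(1+o(1))\sqrt\kappa$, and we set
$$k=(d+2)F=(1+o(1))\kappa .$$

It remains to check that a non-constant window determines the next action. A constant run of $\lfloor k/2\rfloor$ predictions either precedes the excursion or extends into its final repetition. There are thus three cases.

1. If the first half of the window is constant, the whole excursion is visible and can be replayed.
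2. Otherwise, if the window contains $\Delta$, its last occurrence locates the frames. Either the last frame shows that the tournament is over and determines the winner, or the window holds all the frames needed to continue.
3. Otherwise, the final repetition is under way, and the labeller repeats its last prediction.

The procedure is therefore a greedy labeller of order $k$.

**Error.** Condition 1 of Lemma 1 holds with $H=O(kM^2)$. An excursion from the correct label ends elsewhere with probability $O(\varepsilon)$. Its expected number of errors is at most
$$1+\frac{2p}{\theta-p}+e^{-cN}\,O(Nk+\varepsilon H)=1+\frac{2p}{\theta-p}+o(1),$$
taking the largest value over the screenings used. A tournament started from a wrong label elects the correct one with probability $1-o(1)$.

With the general screening, the correct alternative is selected with probability $1/(m-1)$. Conditions 2 and 3 then hold for some constants $\nu$ and $\sigma$, so $G_k\le C\Gamma$. In an unbounded model they hold with $\nu=1+2\eta/(1-\eta)$ and $\sigma=1-e^{-1/(2\eta)}$. The order $k$ does not depend on $\eta$, so $G_k\le(1+o(1))\Gamma$. This completes the proof of Theorem 1. ∎

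## 5 Training

This section asks whether multiclass training on tokens finds such labellers. We grant it unlimited data and unrestricted scores.

A rule is *locally optimal* for a law of (window, token, label) if it almost surely predicts any label whose conditional probability exceeds $1/2$. Minimizers of the expected zero-one or logarithmic loss have this property. So do minimizers, over all measurable scores, of the expected multiclass hinge loss used in [1]; see [17].

In [1], the training windows hold the true labels, and the use of predicted labels is mentioned as an alternative. A fixed point of that alternative is a rule that is locally optimal for the long-run law of its own windows.

**Theorem 3.** *Consider a bounded or Gaussian model. The following hold uniformly over all orders $k\ge1$.*

1. *A rule that is locally optimal for true windows has $R\ge1-\max_i\pi_i-o(1)$.*
2. *A rule that is locally optimal for its own windows has $R\ge c/L_\varepsilon^2$.*

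### 5.1 Training on True Labels

Every window of labels has positive probability. Given a true window ending in $i$ and a typical token, the odds against $i$ are $O(\varepsilon L_\varepsilon)=o(1)$. After time $k$, the prediction therefore changes with probability at most $\varepsilon^3$ per step. With $n=\lceil\varepsilon^{-2}\rceil$, we get $\hat y^{t+n}=\hat y^t$ with probability $1-o(1)$. Meanwhile, the law of $y^{t+n}$ given the data up to time $t$ tends to $\pi$. This proves the first claim. ∎

### 5.2 Training on Predicted Labels

The mechanism is the informational cascade of [5,8]. A convex potential extends it to finite windows and unbounded ratios.

Run the chain of labels and windows from its long-run law. Let $Z$ and $Z'$ be the windows before and after step $t$. Let $\xi$ be the law of $y^{t-1}$ given $Z$, so that $\xi\Pi$ is the law of $y^t$ given $Z$. Let $\xi'$ be the law of $y^t$ given $Z'$, and $\xi''$ its law given $(Z,\hat y^t)$. Write $L=L_\varepsilon$, $Q_-=\min_iQ_i$ and $Q_+=\max_iQ_i$. Define
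$$e(\xi)=1-\max_i\xi_i,\qquad\psi(\xi)=[\eta-e(\xi)]_+,\qquad\eta=\min\Big\{\frac1{L(L+1)},\frac{Q_-}{2(Q_-+Q_+)}\Big\}.$$
The function $\psi$ is convex and $\xi'=E[\xi''\mid Z']$. By stationarity,
$$E\psi(\xi)=E\psi(\xi')\le E\psi(\xi'').\tag{7}$$

We first show that a prediction barely increases $\psi$. Suppose $e(\xi\Pi)<1/(L+1)$. On typical tokens the leading label keeps probability above $1/2$, so it is predicted with probability at least $1-\varepsilon^3$ under every label. Hence $E[\|\xi''-\xi\Pi\|_1\mid Z]\le4\varepsilon^3$.

Suppose instead $e(\xi\Pi)\ge1/(L+1)$. A typical token divides each probability by at most $L$, so the posterior given $(Z,x^t)$ has $\psi=0$. Convexity then gives $E[\psi(\xi'')\mid Z]\le\varepsilon^3$. Together, the two cases give
$$E\psi(\xi'')\le E\psi(\xi\Pi)+4\varepsilon^3.\tag{8}$$

Label changes, on the other hand, decrease $\psi$. We have $e(\xi\Pi)\ge h(e(\xi))$, where $h(z)=z+\varepsilon(Q_-(1-z)-Q_+z)$. This function is increasing, and $h(z)\ge z+\varepsilon Q_-/2$ on $[0,\eta]$. Therefore $\psi(\xi\Pi)\le[\psi(\xi)-\varepsilon Q_-/2]_+$. With (7) and (8),
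$$E\min\{\psi(\xi),\varepsilon Q_-/2\}\le4\varepsilon^3 .$$
Since $\eta\ge\varepsilon Q_-$, it follows that $\Pr(e(\xi)\le\eta/2)\le8\varepsilon^2/Q_-\le1/2$. The prediction $\hat y^t$ is a function of $Z'$, so $R\ge E\,e(\xi')\ge\eta/4$. ∎

### 5.3 Discussion

The labellers of section 4 start their excursions by predicting a label that is probably wrong. That error only pays off at later positions, which a token-level loss ignores. Theorem 3 does not cover training that accounts for later errors, nor the effects of regularization or restricted scores. Table 1 collects the results.

**Table 1.** Error rates as $\varepsilon\to0$

| Labeller | Bounded model | Gaussian model |
|---|---|---|
| Exact, order 1 | $\Theta(\varepsilon)$ | $\Theta(\varepsilon)$ |
| Best greedy, unlimited order | $\Theta(\sqrt\varepsilon)$ | $\varepsilon^{1/2+o(1)}$ |
| Best greedy, fixed order | $\Theta(1)$ | $\varepsilon^{o(1)}$ |
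| Greedy, locally optimal for its own windows | $\Theta(1)$ | $\varepsilon^{o(1)}$ |
| Greedy, locally optimal for true windows | $\Theta(1)$ | $\Theta(1)$ |

## 6 Conclusion

On slowly changing first order data, a high Markov order helps greedy inference by giving it memory. In bounded and Gaussian models it recovers exactly half of the error exponent of exact inference. A doubly logarithmic order suffices, but token-level training does not exploit it. This is compatible with the experiments of [1], where a high order can also capture real long-range dependencies between labels.

Three points remain open: the leading constant of $G_\infty$ in bounded models, the exact order threshold in Gaussian models, and whether additive scores are optimal with more than two labels.
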